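# On Upper Bounds for the Spectral Norm from Inexact Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Counterbalance estimator of Naumov, Rakhuba, Ryapolov and Samsonov bounds $\|A\|_2$ from above with probability $1-\delta$ using three matrix-vector products. It overestimates by a factor of order $\sqrt\rho$, where $\rho$ is the stable rank. With exact products, power steps reduce this exponent. We show that no algorithm with a fixed budget can reduce it if the guarantee must survive worst-case errors of a fixed relative size $\eta$ in each product.

For a budget $k\ge2$, $\eta\le1/2$, $\delta\le1/8$ and $\rho\ge C_k\eta^{-4}$, the best relative mean absolute error among all adaptive algorithms is
$$\sqrt\rho\,\min\{\eta\,\delta^{-1/(k-1)},\ \eta^{1-1/(2k)}\delta^{-1/k}\},$$
up to factors depending only on $k$. It is attained by a power iteration that adds a fresh Gaussian probe to every query. Larger budgets help very slowly. For fixed $K>1$ and $\delta<1/2$, an upper bound within a factor $K$ costs $\exp\big((1+o(1))\,\eta^2\rho/(2(K-1)^2)\big)$ products as $\eta\to0$ and $\eta^2\rho/\log\log(1/\eta)\to\infty$.

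## 1. Introduction and problem setting

Suppose that a real matrix $A$ is available only through matrix-vector products (matvecs) with $A$ and $A^\top$, and that we need an upper bound on $\|A\|_2$. The standard bound is the *Vanilla* estimator $\theta\max_i\|AX_i\|_2$, where the $X_i$ are independent standard Gaussian vectors [3]. Naumov, Rakhuba, Ryapolov and Samsonov [1] proposed the *Counterbalance* estimator
$$T^{\rm cb}=\theta\left(\frac{\|A^\top AX_1\|_2^2}{\|AX_1\|_2^2}+\|AX_2\|_2^2\right)^{1/2}.$$
They calibrate $\theta$ so that the underestimation probability is at most $\delta$ for every matrix. Their tabulated values are close to $0.65\,\delta^{-1/3}$.

Both statistics are about $\theta\sqrt\rho\,\|A\|_2$ when the stable rank $\rho=\|A\|_F^2/\|A\|_2^2$ is large. With exact products this is easy to improve. A multiple of $\|AA^\top AX\|_2^{1/3}$ is also a valid bound, and it overestimates by $O(\rho^{1/6})$.

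An implicit matrix, however, is often applied only up to a tolerance, for instance through an inner solver or a low-rank truncation. We model this by an *$\eta$-oracle*, with $0<\eta\le1/2$. Given $x$ and $B\in\{A,A^\top\}$, it returns a vector $y$ with
$$\|y-Bx\|_2\le\eta\|Bx\|_2. \tag{1}$$
The answer may depend on $A$ and on the current and earlier queries. Such an oracle still determines $\|A\|_2$ up to a factor $1\pm\eta$, and the Vanilla estimator remains valid after division by $1-\eta$. We ask how much tighter a bound can be while tolerating these errors.

An *estimator with budget $k$* draws a random seed, makes $k$ adaptive queries, and returns $T\ge0$. All rules are Borel measurable. The estimator is *$(\eta,\delta)$-valid* if
$$\mathbb P(T<\|A\|_2)\le\delta\quad\text{for every matrix $A$ and every $\eta$-oracle for $A$.}$$
As in [1], we compare valid estimators by their mean absolute error:
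$$\operatorname{MAE}_k(\rho,\eta,\delta)=\inf_T\ \sup\ \frac{\mathbb E\,|T-\|A\|_2|}{\|A\|_2}.$$
The infimum is over $(\eta,\delta)$-valid estimators with budget $k$. The supremum is over nonzero matrices of stable rank at most $\rho$ and their $\eta$-oracles.

Our contributions are the following.

- We prove two non-asymptotic lower bounds for all adaptive estimators (Theorems 1 and 2). The overestimation they force occurs even when the products happen to be exact.
- We introduce the *dithered* estimator and calibrate it without any information about $A$ (Theorem 3).
- We determine $\operatorname{MAE}_k$ up to factors depending on $k$, for $k\ge2$, $\delta\le1/8$ and $\rho\ge C_k\eta^{-4}$ (Theorem 4). For three matvecs its order is $\sqrt\rho\,\min\{\eta\delta^{-1/2},\eta^{5/6}\delta^{-1/3}\}$.
- For fixed $k\ge2$ and $\delta$, as $\eta\to0$ and $\eta^4\rho\to\infty$, we show that the best bound is $\eta$ times the Vanilla bound, up to a change of one in the budget (Theorem 5).
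- We find the exponent in the cost of a constant-factor bound, as $\eta\to0$ and $\eta^2\rho/\log\log(1/\eta)\to\infty$ (Theorem 6).

**Notations.** From now on $\|\cdot\|=\|\cdot\|_2$, and $x_S$ is the orthogonal projection of $x$ onto a subspace $S$. We put $\bar\eta=\eta/(1-\eta)$, so that $\eta\le\bar\eta\le2\eta\le1$. We write $\chi_d^2(t)$ for the chi-squared distribution function and $\Psi(t)=\mathbb P(|\xi|\le t)$, where $\xi\sim\mathcal N(0,1)$. The number $q_k$ solves $\Psi(q_k)^k=\delta$.

The function $\Psi$ is concave on $\mathbb R_+$. With $c_0=\sqrt{\pi/2}$, log-concavity of the Gaussian tail gives $1-\Psi(t)\le e^{-t/c_0}$. Hence
$$\frac{t}{t+c_0}\le\Psi(t)\le t. \tag{2}$$

## 2. Literature review

Randomized upper bounds on the spectral norm go back to Dixon [2], and the Gaussian version is in [3, Lemma 4.1]. Kuczyński and Woźniakowski [4] analyzed the power and Lanczos methods with a random start. Hochstenbach [5] derived upper bounds from Lanczos bidiagonalization. Lower bounds for adaptive algorithms are known for eigenspaces [6], low-rank approximation [7] and linear systems [8]. These results, like those of [1], assume exact products. We use a two-sided form of the hidden Haar argument of [8].

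The closest work on inexact products is the noisy power method of Hardt and Price [9], with an accelerated variant analyzed in [10]. For a single starting vector in dimension $n$, the analysis of [9] requires the error along the top eigenvector to be at most of order $n^{-1/2}$ times the spectral gap. This requirement becomes stricter as the failure probability decreases. Those results concern particular iterations. We show that the scale $n^{-1/2}$ is a barrier for every norm estimator.

Two ideas below come from optimization. An erroneous oracle that hides a random direction appears in the lower bounds of Singer and Vondrák [11] and of Jin, Liu, Ge and Jordan [12]. Random perturbations are a standard way to leave a saddle point [13], also when gradients have adversarial errors [14]. We are not aware of earlier matching bounds for norm estimation under (1).

We use three standard facts.

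- **Šidák's inequality** [15]. If $G$ is a standard Gaussian vector and $x_1,\dots,x_k$ are fixed, then $|\langle G,x_j\rangle|\le q\|x_j\|$ holds for all $j$ with probability at least $\Psi(q)^k$.
- **Chi-squared median** [16]. With $d$ degrees of freedom, the median exceeds $d-2/3$.
- **Gaussian concentration** [17]. For standard Gaussian $X_j$ and $B_j\in\{A,A^\top\}$,
$$\mathbb P\big(\|B_jX_j\|>\|A\|_F+u\|A\|\big)\le e^{-u^2/2},\qquad \mathbb E\max_{j\le k}\|B_jX_j\|\le\|A\|_F+\sqrt{2\log k}\,\|A\|. \tag{3}$$

## 3. Lower bounds

An oracle can erase the contribution of a large singular value as long as the query is almost orthogonal to its singular vector. A valid estimator must allow for this possibility.

**Theorem 1.** *Let $T$ be $(\eta,\delta)$-valid with budget $k$. Let $T_0$ be its output on $I_n$ with exact products. Then, for all $q,r>0$,*
$$\mathbb P\Big(T_0\le1+\frac{\eta r}{q}\Big)\,\big(\Psi(q)^k-\chi_n^2(r^2)\big)\le\delta.$$

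*Proof.* Take $G\sim\mathcal N(0,I_n)$ independent of the seed, and set
$$A=I_n+\frac{\eta}{q}\,\frac{GG^\top}{\|G\|}.$$
Then $\|A\|=1+\eta\|G\|/q$. For every $x$ we have $\|Ax\|\ge\|x\|$ and $\|Ax-x\|=\eta|\langle G,x\rangle|/q$. So the following rule satisfies (1): return $x$ if $|\langle G,x\rangle|\le q\|x\|$, and return $Ax$ otherwise.

Fix the seed, and let $x_1,\dots,x_k$ be the queries made on $I_n$. They do not depend on $G$. By Šidák's inequality, with probability at least $\Psi(q)^k-\chi_n^2(r^2)$ we have $\|G\|>r$ and $|\langle G,x_j\rangle|\le q\|x_j\|$ for all $j$. On this event the run on $A$ coincides with the run on $I_n$, and $\|A\|>1+\eta r/q$. Averaging the validity condition over $G$ gives the claim. ∎

This oracle is deterministic and has no memory, and its matrix is positive definite.

**Remark 1.** Fix $k$ and $\eta$, take $r=\sqrt n/2$, and let $q\to\infty$ slowly. If $T_0/\sqrt n\to0$ in probability, then the worst-case underestimation probability of $T$ under (1) tends to one. This applies to every fixed-budget estimator that improves on the growth $\sqrt\rho$ of Counterbalance.

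**Remark 2.** Suppose that every query lies in the span of $b$ starting vectors and the earlier answers, as in a block Krylov method. On $I_n$ all queries then lie in a subspace $S$ of dimension at most $b$. Using the event $\|G_S\|\le q$, we may replace $\Psi(q)^k$ by $\chi_b^2(q^2)$. The resulting bound does not depend on the number of iterations.

The next theorem shows that the last product is worth less than the others. The direction of its answer cannot be tested by another query. A new orthogonal component of relative size $\sqrt\eta$ changes the length of the answer only by $O(\eta)$, and the oracle can correct that.

**Theorem 2.** *Let $T$ be $(\eta,\delta)$-valid with budget $k\ge2$, and let $n\ge2k$. Let $T_0$ be its output on a Haar orthogonal $n\times n$ matrix $O$ with exact products. For $\lambda\ge1$ and $t=\eta\sqrt n/(4\lambda)$,*
$$\mathbb P(T_0\le1+\lambda)\ \chi_{k-1}^2(t^2)\ \Psi(t/\sqrt\eta)\le2\delta.$$

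*Proof.* Take $G\sim\mathcal N(0,I_n)$ independent of $O$ and of the seed. Put
$$\mu=\frac{2\lambda}{\sqrt n}=\frac{\eta}{2t},\qquad v=\frac{G}{\|G\|},\qquad A=O(I_n+\mu vG^\top).$$
Then $\|A\|=1+\mu\|G\|$. All singular values of $A$ are at least one, so any error of norm at most $\eta\|x\|$ satisfies (1). We specify a proposed answer to each query. The oracle gives that answer if it satisfies (1), and the exact product otherwise.

*Step 1: the first $k-1$ answers.* Propose the exact products with $O$ or $O^\top$. Let $\mathcal F$ be generated by the seed and the first $k-1$ answers in the run on $O$. Let $S$ be spanned by the queries to $O$ and the answers from $O^\top$ in these steps. Then $\dim S\le k-1$, and $\mathcal F$ determines $O$ on $S$.

Given $\mathcal F$, the restriction of $O$ to $S^\perp$ is a uniformly random isometry onto $(OS)^\perp$. This follows by induction on the queries. Each answer reveals the image or preimage of one already determined vector under a uniform isometry, and the restriction to the remaining orthogonal complement stays uniform.

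If $\|G_S\|\le t$, each proposed answer has error at most $\mu t\|x\|=\eta\|x\|/2$.

*Step 2: the last answer.* The last query $x$ and its side are $\mathcal F$-measurable. We may assume that it is a query to $A$. Indeed, replacing $(O,G,S)$ by $(O^\top,OG,OS)$ turns $A$ into $A^\top$, and $OG$ is again a standard Gaussian vector independent of $O$ and the seed. By scaling, assume $\|x\|=1$. A zero query can be replaced by any unit vector whose answer is ignored.

Write $x=x_S+\beta e$, where $0\le\beta\le1$ and $e$ is an $\mathcal F$-measurable unit vector orthogonal to $S$. Put $H=S+\mathbb Re$ and define
$$\mathcal E=\big\{\|G_S\|\le t,\quad|\langle G,e\rangle|\le t/\sqrt\eta,\quad\|G_{H^\perp}\|>\sqrt n/2\big\}.$$
Given $\mathcal F$, the three conditions are independent. Since $\dim H^\perp\ge n/2\ge2$, the bound on the median gives
$$\mathbb P(\mathcal E\mid\mathcal F)\ge\tfrac12\,\chi_{k-1}^2(t^2)\,\Psi(t/\sqrt\eta). \tag{4}$$

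Let $\tau=\mu\langle G,e\rangle$ and $f=v_{H^\perp}$. Propose the answer
$$y=O(x_S+\beta e'),\qquad e'=\frac{e+\tau f}{\|e+\tau f\|}.$$
Then
$$O^\top(Ax-y)=\mu\langle G,x_S\rangle v+\beta\tau v_H+\beta(e+\tau f-e').$$
On $\mathcal E$ we have $\mu\|G\|>\lambda\ge1$ and $|\tau|\le\sqrt\eta/2$. Also $\|v_H\|\le\mu\|G_H\|\le\frac12\sqrt{\eta^2+\eta}$. The three terms therefore have norms at most $\eta/2$, $\eta/3$ and $\tau^2/2\le\eta/8$. Their sum is less than $\eta$.

Thus, on $\mathcal E$, the oracle gives all the proposed answers and $\|A\|>1+\lambda$.

*Step 3: comparing the two runs.* Let $T'$ be the output computed from the proposed answers. Given $\mathcal F$ and $G$, both $e$ and $e'$ are fixed unit vectors in $S^\perp$. Hence $Oe$ and $Oe'$ are both uniform on the unit sphere of $(OS)^\perp$, and
$$\mathbb P(T'\le1+\lambda\mid\mathcal F,G)=\mathbb P(T_0\le1+\lambda\mid\mathcal F).$$
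The event $\mathcal E$ is determined by $\mathcal F$ and $G$. Validity now gives
$$\delta\ge\mathbb P(\mathcal E,\ T'\le1+\lambda)=\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal F)\,\mathbb P(T_0\le1+\lambda\mid\mathcal F)\big],$$
and (4) completes the proof. ∎

## 4. Dithered estimator

A probe helps when the oracle fails to erase its top singular component and a later product amplifies what is left. Counterbalance spends separate products on probing and on the power step. We let every product do both.

**Our method.** Fix $\theta>1$ and $q>0$, and put $\gamma=\bar\eta/(\theta q)$. Let $B_j=A$ for odd $j$ and $B_j=A^\top$ for even $j$. Start from $w_1=0$. For $j=1,\dots,k$:

1. Draw a fresh standard Gaussian vector $X_j$ and set $x_j=w_j+\gamma X_j$.
2. Obtain the oracle's approximation $y_j$ to $B_jx_j$.
3. Set $r_j=\|y_j\|$ and $w_{j+1}=y_j/r_j$, with $w_{j+1}=0$ if $y_j=0$.

The *dithered estimator* is
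$$T^{\rm di}=\theta\max_{j\le k}r_j.$$
Since $\|w_j\|\le1$, condition (1) gives
$$T^{\rm di}\le(1+\eta)\Big(\theta\|A\|+\frac{\bar\eta}{q}\max_{j\le k}\|B_jX_j\|\Big). \tag{5}$$
As in Counterbalance, one term has the order of $\|A\|$ and the other is a Gaussian probing term. Here the second term carries the small weight $\bar\eta$.

### 4.1 Choosing $\theta$ and $q$

**Theorem 3.** *Define $t_1=q/\eta$ and $t_{i+1}=q+t_i/(\theta\Psi(t_i))$. For every matrix $A$ and every $\eta$-oracle,*
$$\mathbb P(T^{\rm di}<\|A\|)\le\prod_{i=1}^k\Psi(t_i).$$

*Proof.* Assume $\sigma=\|A\|>0$, and let $\mathcal F_j$ be generated by $X_1,\dots,X_j$.

*Step 1: reduction to one dimension.* Let $v_1$ and $v_2$ be a pair of top right and left unit singular vectors, and put $v_{j+2}=v_j$. Thus $B_j^\top v_{j+1}=\sigma v_j$. Define
$$\omega_j=\langle v_j,w_j\rangle,\qquad \xi_j=\langle v_j,X_j\rangle,\qquad z_j=\langle v_j,x_j\rangle=\omega_j+\gamma\xi_j.$$
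Here $\omega_j$ is $\mathcal F_{j-1}$-measurable, $|\omega_j|\le1$, and $\xi_j\sim\mathcal N(0,1)$ is independent of $\mathcal F_{j-1}$. By (1), $\|y_j-B_jx_j\|\le\bar\eta r_j$. Therefore
$$\sigma|\langle v_j,x_j\rangle|=|\langle v_{j+1},B_jx_j\rangle|\le r_j\big(|\omega_{j+1}|+\bar\eta\big). \tag{6}$$
On any event $E\subseteq\{T^{\rm di}<\sigma\}$ it follows that
$$\theta|z_j|\le|\omega_{j+1}|+\bar\eta,\qquad j=1,\dots,k. \tag{7}$$

*Step 2: one backward step.* Call a function $V$ an *$(M,\Omega)$-envelope* if it is even, nonincreasing on $\mathbb R_+$, and satisfies
$$0\le V\le M,\qquad\int_0^\infty V\le M\Omega.$$
Suppose that $\mathbb P(E\mid\mathcal F_j)\le V(\omega_{j+1})$ for such a function. We claim that $\mathbb P(E\mid\mathcal F_{j-1})\le\widetilde V(\omega_j)$, where $\widetilde V$ is an envelope with parameters
$$\Big(M\Psi(t),\ \frac{\gamma t}{\Psi(t)}\Big),\qquad t=\frac{\Omega+\bar\eta}{\theta\gamma}. \tag{8}$$

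Put $U(z)=V((\theta|z|-\bar\eta)_+)$. The $j$th inequality in (7) is an $\mathcal F_j$-measurable condition. Where it fails, $\mathbb P(E\mid\mathcal F_j)=0$. Where it holds, $V(\omega_{j+1})\le U(z_j)$. So we may take $\widetilde V(\omega)=\mathbb E\,U(\omega+\gamma\xi)$. This function is even, and
$$\int_0^\infty\widetilde V=\int_0^\infty U=\frac1\theta\Big(\bar\eta V(0)+\int_0^\infty V\Big)\le M\gamma t.$$

For $0<h<M$, the set $\{U>h\}$ is a centered interval of some half-length $a(h)$, and $\int_0^Ma(h)\,dh\le M\gamma t$. Thus
$$\widetilde V(\omega)=\int_0^M\mathbb P\big(|\omega+\gamma\xi|\le a(h)\big)\,dh$$
is nonincreasing in $|\omega|$. By Jensen's inequality,
$$\widetilde V(0)=\int_0^M\Psi(a(h)/\gamma)\,dh\le M\Psi(t).$$
This proves (8).

*Step 3: iteration.* Take $E=\{T^{\rm di}<\sigma\}$. At $j=k$, start from the indicator of $[-1,1]$, which is a $(1,1)$-envelope. Since $\theta\gamma=\bar\eta/q$ and $(1+\bar\eta)/\bar\eta=1/\eta$, the successive values of $t$ in (8) are $t_1,\dots,t_k$. After $k$ steps we obtain the stated bound. ∎

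## 5. Practical usage of Theorem 3

The recursion in Theorem 3 does not involve $A$ or its dimensions, so it can be evaluated offline. By (2), $t_{i+1}\le q+(t_i+c_0)/\theta$. Hence
$$t_{i+1}\le\frac{\theta q+c_0}{\theta-1}+\frac{q}{\eta\theta^i}. \tag{9}$$

For very small $\delta$, Theorem 2 suggests inspecting the length of the last answer more closely. For $k\ge2$, define the *checked estimator*
$$T^{\rm ch}=\max\Big\{T^{\rm di},\ \theta\,\eta^{-1/2}\,|r_k^2-r_1^2|^{1/2}\Big\}.$$
It uses the same $k$ products.

**Proposition 1.** *The following bounds hold for every matrix and every $\eta$-oracle.*

*(a) If $\theta\Psi(2q)\ge2$, then $\mathbb P(T^{\rm di}<\|A\|)\le\Psi(2q)^k/\eta$.*

*(b) If $k\ge2$ and $\theta=4/\eta+4/q$, then*
$$\mathbb P(T^{\rm di}<\|A\|)\le(2q)^{k-1},\qquad\mathbb P(T^{\rm ch}<\|A\|)\le\frac{5q}{\sqrt\eta}\,(2q)^{k-1}.$$

*(c) If $k\ge2$, the stable rank is at most $\rho$, and $\rho\ge\eta^{-2}$, then*
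$$\mathbb E\,T^{\rm ch}\le\mathbb E\,T^{\rm di}+\Big(\frac{2\theta}{\sqrt\eta}+\frac{3\bar\eta\sqrt\rho}{q}\Big)\|A\|.$$

*Proof.* By scaling, assume $\|A\|=1$.

(a) If $\Omega=\bar\eta$ in (8), then $t=2q$ and $\gamma t/\Psi(t)=2\bar\eta/(\theta\Psi(2q))\le\bar\eta$. So a backward step turns an $(M,\bar\eta)$-envelope into an $(M\Psi(2q),\bar\eta)$-envelope. The indicator of $[-1,1]$ is a $(1/\bar\eta,\bar\eta)$-envelope, which gives (a).

(b) By (2), $2/\Psi(2q)\le2+c_0/q\le\theta$, so the step described in (a) applies. The first backward step in Theorem 3 produces a function bounded by one, whose integral over $\mathbb R_+$ is at most $(1+\bar\eta)/\theta\le\bar\eta$. This is a $(1,\bar\eta)$-envelope. The remaining $k-1$ steps and (2) give the first bound.

Now let $E=\{T^{\rm ch}<1\}$ and $N_j=\|B_jx_j\|^2$. By (1), $|r_j^2-N_j|\le3\eta N_j$ and $N_j\le4r_j^2$. On $E$ we have $r_k\le1/\theta$ and $|r_k^2-r_1^2|\le\eta/\theta^2$. Consequently,
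$$|z_k|\le2/\theta,\qquad|N_k-r_1^2|\le13\eta/\theta^2.$$

Write $N_k=z_k^2+\|B_k(x_k-z_kv_k)\|^2$. Condition on $\mathcal F_{k-1}$ and on the component of $X_k$ orthogonal to $v_k$. Then $r_1$ and the second summand are fixed, while $z_k\sim\mathcal N(\omega_k,\gamma^2)$. On $E$, the value $z_k^2$ lies in a fixed interval of length $26\eta/\theta^2$. Hence $z_k$ lies in a fixed subset of $[-2/\theta,2/\theta]$ of measure at most $2\sqrt{26\eta}/\theta$. Bounding the Gaussian density on this set gives
$$\mathbb P(E\mid\mathcal F_{k-1})\le\frac{5q}{\sqrt\eta}\exp\Big(-\frac{(|\omega_k|-2/\theta)_+^2}{2\gamma^2}\Big).$$
The right-hand side is an envelope with $M=5q/\sqrt\eta$ and $\Omega=2/\theta+c_0\gamma\le\bar\eta$. Another $k-1$ backward steps give the second bound.

(c) We have $N_1=\gamma^2\|AX_1\|^2$ and
$$N_k=\|B_kw_k\|^2+2\gamma\langle B_k^\top B_kw_k,X_k\rangle+\gamma^2\|B_kX_k\|^2.$$
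The variables $\|AX_1\|^2$ and $\|B_kX_k\|^2$ are independent, have equal means, and have variances at most $2\rho$. Also $X_k$ is independent of $w_k$. Therefore
$$\mathbb E|r_k^2-r_1^2|\le1+2\gamma+2\gamma^2\sqrt\rho+3\eta(1+2\gamma^2\rho)\le4+9\eta\gamma^2\rho.$$
The last inequality uses $2\gamma\le1+\gamma^2$ and $1\le\sqrt\rho\le\eta\rho$. Jensen's inequality and $\theta\gamma=\bar\eta/q$ give (c). ∎

For example, take $\theta=4$ and $\Psi(2q)=1/2$, so that $1/q<3$. By part (a), any budget $k\ge\log_2(1/(\eta\delta))$ gives a valid estimator. By (3) and (5),
$$\mathbb E\,T^{\rm di}\le(1+\eta)\Big[\big(4+3\bar\eta\sqrt{2\log k}\big)\|A\|+3\bar\eta\|A\|_F\Big].$$
Each additional product halves the bound on the failure probability, at the same accuracy $\eta$. This contrasts with the Krylov methods of Remark 2.

## 6. Comparing upper bounds on $\|A\|$

### 6.1 Fixed matvec budget

**Theorem 4.** *For every $k\ge2$ there are constants $c_k,C_k>0$ with the following property. Let $\eta\le1/2$, $\delta\le1/8$ and $\rho\ge C_k\eta^{-4}$, and put*
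$$\Lambda=\sqrt\rho\,\min\{\eta\,\delta^{-1/(k-1)},\ \eta^{1-1/(2k)}\delta^{-1/k}\}.$$
*Then*
$$c_k\Lambda\le\operatorname{MAE}_k(\rho,\eta,\delta)\le C_k\Lambda.$$
*The lower bound needs only $\rho\ge C_k\eta^{-2}$. The upper bound is attained by $T^{\rm di}$ or $T^{\rm ch}$, with parameters that do not depend on $\rho$.*

*Proof.* Put $h(p)=p^{k-1}\min\{1,p/\sqrt\eta\}$, and let $p$ solve $h(p)=\delta$. Then $p\le1$ and $\Lambda=\eta\sqrt\rho/p$.

*Step 1: lower bound.* Let $p'$ solve $h(p')=8\delta$. Then $p'\le\min\{1,8p\}$. Shrinking a centered ball in $\mathbb R^d$ by a factor $a\le1$ multiplies its Gaussian measure by at least $a^d$. For $t=16\sqrt k\,p\ge2\sqrt k\,p'$, this fact and Markov's inequality give
$$\chi_{k-1}^2(t^2)\,\Psi(t/\sqrt\eta)\ge h(p')\,\chi_{k-1}^2(4k)\,\Psi(2\sqrt k)\ge8\delta\,(3/4)^2\ge4\delta.$$

Take $n=\lfloor\rho\rfloor$ and $\lambda=\eta\sqrt n/(64\sqrt k\,p)$. If $\rho\ge C_k\eta^{-2}$ with $C_k$ large, then $n\ge2k$ and $\lambda\ge1$. Theorem 2 gives $\mathbb P(T_0>1+\lambda)\ge1/2$. So on some orthogonal matrix, which has stable rank $n$, the mean absolute error is at least $\lambda/2$.

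*Step 2: upper bound.* Take $q=p/5$ and $\theta=4/\eta+4/q$. Since $\eta\sqrt\rho\ge1/\eta$, we have $\theta\le24\Lambda$. By (3) and (5), $\mathbb E\,T^{\rm di}=O_k(\Lambda)\|A\|$.

If $p\ge\sqrt\eta$, then $\delta=p^{k-1}$, and $T^{\rm di}$ is valid by Proposition 1(b).

If $p<\sqrt\eta$, then $\delta=p^k/\sqrt\eta$, and $T^{\rm ch}$ is valid by the same proposition. In this case $\eta^{-3/2}\le\sqrt{\eta\rho}\le\Lambda$ and $\eta^{-1/2}/p\le\Lambda$. Thus $\theta/\sqrt\eta\le24\Lambda$, and Proposition 1(c) gives $\mathbb E\,T^{\rm ch}=O_k(\Lambda)\|A\|$.

Finally, $|T-\|A\||\le T+\|A\|$ and $\Lambda\ge1$. ∎

For three matvecs and $\delta\le\eta$, Theorem 4 gives the order $\eta^{5/6}\sqrt\rho\,\delta^{-1/3}$. In this part of its range, the scaling $\sqrt\rho\,\delta^{-1/3}$ of Counterbalance is the best possible, and the available gain is the factor $\eta^{5/6}$.

We next consider the leading constant. With exact products, the Vanilla estimator with its sharp calibration is $\max_{i\le k}\|AX_i\|/q_k$. For large stable rank it is close to $\sqrt\rho\,\|A\|/q_k$.

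**Theorem 5.** *Fix integers $k>\ell\ge1$ and $\delta\in(0,1)$. Let $\eta\to0$ and $\eta^{1+1/\ell}\sqrt\rho\to\infty$. Call $c>0$ attainable if there are $(\eta,\delta)$-valid estimators with budget $k$ such that*
$$\mathbb P\big(T\le c\,\eta\sqrt\rho\,\|A\|\big)\to1,$$
*uniformly over matrices of stable rank at most $\rho$ and their $\eta$-oracles. Then every $c>1/q_{k-\ell}$ is attainable, and no $c<1/q_k$ is attainable.*

*Proof.* Let $c>1/q_{k-\ell}$, and fix $q$ with $1/c<q<q_{k-\ell}$. Choose a constant $L>1$ with $q(1+L^{-\ell})<q_{k-\ell}$, and set $\theta=L\eta^{-1/\ell}$. By (9), for small $\eta$ the numbers $t_{\ell+1},\dots,t_k$ are at most $q_{k-\ell}$. Theorem 3 shows that $T^{\rm di}$ is valid. Since $\theta=o(\eta\sqrt\rho)$, (3) and (5) show that $c$ is attained.

Now let $c<1/q_k$, and fix $q$ with $q_k<q<1/c$. Apply Theorem 1 with $n=\lfloor\rho\rfloor$ and $r=cq\sqrt\rho$. Since $cq<1$, we have $\chi_n^2(r^2)\to0$. Therefore
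$$\limsup\ \mathbb P(T_0\le c\,\eta\sqrt\rho)\le\delta/\Psi(q)^k<1.\qquad∎$$

For $k=3$, $\ell=1$ and $\delta=0.05$, the best overestimation factor is asymptotically between $2.08\,\eta\sqrt\rho$ and $3.53\,\eta\sqrt\rho$. Counterbalance, calibrated for exact products, gives about $1.76\sqrt\rho$.

### 6.2 Increased matvec budget

**Theorem 6.** *Fix $K>1$ and $\delta\in(0,1/2)$. Let $k^*$ be the least budget of an $(\eta,\delta)$-valid estimator that satisfies $\mathbb P(T\le K\|A\|)\ge1-\delta$ for all matrices of stable rank at most $\rho$ and their $\eta$-oracles. If $\eta\to0$ and $\eta^2\rho/\log\log(1/\eta)\to\infty$, then*
$$\log k^*=(1+o(1))\,\frac{\eta^2\rho}{2(K-1)^2}.$$

*Proof.* *Step 1: lower bound.* Fix $\varepsilon\in(0,1)$. Apply Theorem 1 with $n=\lfloor\rho\rfloor$, $r=(1-\varepsilon)\sqrt\rho$ and $q=\eta r/(K-1)$. It gives
$$1-k^*e^{-q^2/2}\le\Psi(q)^{k^*}\le\frac{\delta}{1-\delta}+o(1).$$
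Since $\delta<1/2$, we get $\log k^*\ge q^2/2-O(1)$. Now let $\varepsilon\to0$.

*Step 2: a restarted estimator.* At this scale we can afford a separate power iteration for each probe. Let $q,\varepsilon>0$, and let $L$ be the least positive integer with $(1+\varepsilon)^{-L}\le\varepsilon\bar\eta$.

One run follows Section 4, except that $x_1=X$ is standard Gaussian and $x_j=w_j$ for $2\le j\le L+1$. The value of the run is
$$(1+\varepsilon)\Big(R+\frac{\bar\eta\,r_1}{q}\Big),\qquad R=\max_{2\le j\le L+1}r_j.$$
Let $T$ be the largest value over $b$ runs with independent starting vectors.

Suppose that a run has value less than $\sigma=\|A\|$. Then $\kappa=R/\sigma<1/(1+\varepsilon)$. Inequality (6) still holds, so $|\omega_j|\le\kappa(|\omega_{j+1}|+\bar\eta)$ for $2\le j\le L+1$. It follows that
$$|\omega_2|+\bar\eta\le\kappa^L+\frac{\bar\eta}{1-\kappa}\le\frac{(1+\varepsilon)\bar\eta}{1-\kappa}.$$
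Using (6) with $j=1$, we obtain
$$(\sigma-R)\,|\langle v_1,X\rangle|\le(1+\varepsilon)\bar\eta\,r_1<q(\sigma-R).$$
Thus $|\langle v_1,X\rangle|<q$. Since the starting vectors are independent, $\mathbb P(T<\sigma)\le\Psi(q)^b$.

*Step 3: choice of parameters.* Fix $K'\in(1,K)$ and $\varepsilon>0$ with $(1+\varepsilon)K'<K$. Take
$$q=\frac{\eta\sqrt\rho}{K'-1},\qquad b=\Big\lceil\frac{\log(1/\delta)}{1-\Psi(q)}\Big\rceil.$$
Then $T$ is valid, and $\log b=(1+o(1))q^2/2=o(\rho)$.

Let the stable rank be at most $\rho$. By (3) and a union bound, with probability at least $1-\delta$ all starting vectors satisfy $\|AX\|\le(1+o(1))\sqrt\rho\,\sigma$. Also $R\le(1+\eta)\sigma$ in every run. On this event $T\le(1+\varepsilon)(K'+o(1))\sigma$, which is eventually less than $K\sigma$.

The budget is $b(L+1)$, and $\log(L+1)=O(\log\log(1/\eta))=o(q^2)$. Letting $K'\to K$ completes the proof. ∎

## 7. Conclusion

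The growth $\sqrt\rho$ of the Vanilla and Counterbalance estimators cannot be removed on a fixed budget if the guarantee must tolerate a fixed relative error in the products. Its coefficient can be reduced. For $k\ge2$, $\delta\le1/8$ and $\rho\ge C_k\eta^{-4}$, the dithered and checked estimators achieve the optimal order in the stable rank, the accuracy and the failure probability.

We have not determined the exact constant between the two values in Theorem 5, or the optimal order for all $\delta$ when $\rho$ is much smaller than $\eta^{-4}$. The lower bounds concern worst-case normwise errors. They do not cover independent random errors or products that are accurate in every entry, and they force little overestimation at moderate $\delta$ when $\eta\sqrt\rho\ll1$.
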